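# THE ASYMPTOTIC VARIANCES OF $L_p$-NORM ESTIMATORS CHARACTERIZE THE GAUSSIAN AMONG SPHERICAL LAWS EXACTLY IN DIMENSIONS THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic variance $V(p)$ of the $L_p$-norm estimator of an $m$-variate location parameter is studied as a function of the exponent $p$. For spherically symmetric errors with no atom at the center, it is shown that

(i) if $m\ge3$, a bounded density is determined by the values of $V$ on any open interval where $V$ is finite;

(ii) if $m\le2$, the Gaussian and every other exponential-power density of shape $q\ge1$ shares the whole function $V$ with infinitely many bounded continuous densities; and

(iii) in every dimension there is, up to scale, exactly one distribution for which $V$ is constant.

Further, for centrally symmetric errors in a ball of radius $R$, some exponent gives an asymptotic covariance matrix of determinant at most $(c_mR^2)^m$, where

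$$1/c_m=\sqrt{(m+2)\sqrt{(m+6)\sqrt{(m+14)\cdots}}}\,.$$

The distribution in (iii) shows that this constant is sharp.

*Mathematics Subject Classification.* Primary 62E10, secondary 62F35, 62H12.

*Key words and phrases.* $L_p$-norm estimators, multivariate location, characterization of distributions, semistable laws, adaptive estimation.

## 1. Introduction

The $L_p$-norm estimators of location form a family that starts at the spatial median ($p=1$) and passes through the sample mean ($p=2$). A member of the family is usually judged by its asymptotic variance $V(p)$. Each error distribution thus produces a function $p\mapsto V(p)$, which we call its *variance curve*.

Earlier work is mainly concerned with choosing a point on this curve. Shevlyakov & Lee [12] chose the exponent by the minimax principle of Huber [4], in the class of spherical exponential-power densities with restrictions on the variance and on the central value. Jaeckel [5] proposed choosing from a family of estimators by the smallest estimated variance. Lai & Lee [8] and Kao, Xu & Zhang [7] gave data-driven choices of $p$. The latter work uses the univariate variance curve and obtains rates faster than $n^{-1/2}$ for suitable compactly supported errors. For multivariate $L_p$-norm estimators and their affine equivariant versions, see Dürre & Paindaveine [2].

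In this paper we ask the inverse question: *does the variance curve determine the distribution?* Two features of [12] suggest it. First, within the exponential-power class the best exponent alone identifies the shape of the density, and one may ask how much of this survives outside the class. Second, it is observed there that the variances of the mean and the spatial median at the Gaussian merge as the dimension grows. One may ask whether all the $L_p$-norm estimators can be exactly equally good in a fixed dimension.

For spherical laws without a central atom, the answer depends on the dimension $m$. If $m\ge3$, any finite arc of the curve identifies a bounded density among all such laws (Theorem 2.1). If $m\le2$, even the entire curve does not identify the Gaussian. The other densities with that curve can be chosen to have the Gaussian variance and central value, which are the two characteristics used in [12] (Theorem 2.2). A constant curve occurs in every dimension, for exactly one shape (Theorem 2.3). That shape is least favorable for the best $L_p$-norm estimator among centrally symmetric distributions in a ball (Corollary 3.1).

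Classical characterizations of the Gaussian by estimation rest on the optimality of a single estimator (*cf.* Kagan, Linnik & Rao [6]). So does the Bayesian characterization under $L_p$ loss by Barnes, Dytso, Liu & Poor [1]. Here only the values of the variances are given. We know of no earlier treatment of this problem, or of the sharp constant in Corollary 3.1.

## 2. Problem Statement and Main Results

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\theta+X$, where $X\in\mathbb R^m$ has the same law as $-X$. **Throughout, $P(X=0)=0$.** Put $r=|X|$, $\mathbf u=X/r$ and

$$N(p)=E\,r^{p-2},\qquad \widehat\theta_p=\arg\min_\theta\sum_{i=1}^n|\mathbf x_i-\theta|^p .$$

Let $p>1$, and let $N(p)$ and $N(2p)$ be finite. By the standard theory of convex $M$-estimators (*cf.* Niemiro [10]), $\sqrt n(\widehat\theta_p-\theta)$ is asymptotically normal with covariance matrix

$$\mathbf V(p)=\mathbf A_p^{-1}\mathbf T_{2p}\mathbf A_p^{-1},\qquad \mathbf T_p=E\,r^{p-2}\mathbf u\mathbf u^T,\qquad \mathbf A_p=N(p)\mathbf I+(p-2)\mathbf T_p. \tag{2.1}$$

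In this section $X$ is spherically symmetric. Then $\mathbf V(p)=V(p)\mathbf I$, where

$$V(p)=\frac{m}{(m+p-2)^2}\,\frac{N(2p)}{N(p)^2}. \tag{2.2}$$

We say that $V(p)$ is finite if both moments in (2.2) are finite. The formula also holds at $p=1$ when $m\ge2$. For $m=1$ we have $V(1)=1/(4f(0)^2)$, provided that the density $f$ is continuous and positive at $0$.

Two spherical laws are called *isoefficient* if their variance curves are finite and equal on some open subinterval of $(1,\infty)$. A spherical law is *determined* if no other spherical law is isoefficient with it.

A spherical density $f(|\mathbf x|)$ is *unimodal* if $f$ is nonincreasing. By Khinchin's representation, this means that $X=ZU$, where $U$ is uniform in the unit ball and $Z>0$ is independent of $U$. Let $\omega_m$ be the volume of that ball and let $G(p)=EZ^{p-2}$. Then $N(p)=mG(p)/(m+p-2)$ for $p>2-m$, and

$$f(t)=\frac{E[Z^{-m};Z>t]}{\omega_m},\qquad V(p)=\frac{G(2p)}{(m+2p-2)\,G(p)^2}. \tag{2.3}$$

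The last formula covers the case $m=p=1$ too, since then $f(0)=G(1)/2$.

We begin with two facts about moments of positive random variables.

**Proposition 1.** *Let $r,\tilde r$ be positive random variables, and put $N(p)=Er^{p-2}$, $\tilde N(p)=E\tilde r^{p-2}$. Suppose that*

$$N(2p)/N(p)^2=\tilde N(2p)/\tilde N(p)^2$$

*on an open interval $J_0\subset(0,\infty)$, all four moments being finite. Then the sets $\{p>0:N(p)<\infty\}$ and $\{p>0:\tilde N(p)<\infty\}$ have the same interior $J$. On $J$ we have $\tilde N=e^gN$, where $g$ is real analytic on $(0,\infty)$ and*

$$g(2p)=2g(p),\qquad g(2)=0. \tag{2.4}$$

*Proof.* Let $J,\tilde J$ be the two interiors, which are intervals. Their intersection $(\alpha,\beta)$ contains $J_0$ and $2J_0$, so $\beta>2\alpha$. The function $g=\log(\tilde N/N)$ is analytic on $(\alpha,\beta)$. The identity $g(2p)=2g(p)$ holds on $J_0$, and hence on all of $(\alpha,\beta/2)$. The intervals $(2^k\alpha,2^k\beta)$, $k\in\mathbb Z$, cover $(0,\infty)$. Therefore the rule $g(2^kp)=2^kg(p)$ extends $g$ consistently and analytically to $(0,\infty)$.

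By Landau's theorem, the Laplace transform of a positive measure has no analytic continuation through a finite endpoint of its interval of convergence (*cf.* Widder [13, Ch. II, Theorem 5b]; a bilateral transform is treated by splitting it in two). If an endpoint of $\tilde J$ lay in $J$, then $e^gN$ would continue $\tilde N$ through it. If an endpoint of $J$ lay in $\tilde J$, then $e^{-g}\tilde N$ would continue $N$ through it. Hence $J=\tilde J$.

Finally, $N(2)=\tilde N(2)=1$, so $2$ lies in the closure of $J$. Letting $p\to2$ within $J$, we get $g(2)=0$ by dominated convergence. □

The second fact is a standard form of the Lévy–Khinchin formula.

**Proposition 2.** *Let $\alpha<2$. Let $K\in C^2(\alpha,\infty)$ satisfy $K(2)=0$ and*

$$K''(p)=\int_0^\infty e^{-px}w(x)\,dx,\qquad w\ge0 .$$

*Then there is a positive random variable $r$ with $Er^{p-2}=e^{K(p)}$ for all $p>\alpha$.*

*Proof.* The measure $\nu(dx)=e^{-2x}x^{-2}w(x)\,dx$ on $(0,\infty)$ has finite second moment $K''(2)$. Let $Y$ be the centered infinitely divisible variable with Lévy measure $\nu$ and no Gaussian part. For $s>\alpha-2$ (*cf.* Sato [11, Theorem 25.17]),

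$$\log Ee^{-sY}=\int_0^\infty(e^{-sx}-1+sx)\,\nu(dx).$$

Put $r=\exp(K'(2)-Y)$. The functions $\log Er^s$ and $K(2+s)$ have the same second derivative, and the same value and slope at $s=0$. □

**Theorem 2.1.** *A spherical law is determined if $r$ is bounded, or if*

$$E[r^{-2};\,r<t]=o\big(1/\log(1/t)\big),\qquad t\to0. \tag{2.5}$$

*In particular, for $m\ge3$ every spherical density that is bounded near the center is determined.*

*Proof.* Take an isoefficient law, let $g$ be as in Proposition 1, and put $K=\log N$. Both $K$ and $K+g$ are convex on $J$. For $p,2p\in J$ set $\Delta(p)=K'(2p)-K'(p)$.

Let $p\le s\le t\le2p$. The two convexity properties give

$$g'(t)-g'(s)\ge-\big(K'(t)-K'(s)\big)\ge-\Delta(p).$$

Since $g'(2p)=g'(p)$, they also give

$$g'(s)-g'(t)=\big(g'(s)-g'(p)\big)+\big(g'(2p)-g'(t)\big)\ge-\Delta(p).$$

The function $g'$ takes all its values on $[p,2p]$. Thus its oscillation on $(0,\infty)$ is at most $\inf_p\Delta(p)$. If this infimum is zero, then $g$ is affine, and (2.4) forces $g=0$. The Mellin transforms $N$ and $\tilde N$ then agree on an interval, so the laws coincide. It remains to show that $\inf_p\Delta(p)=0$.

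If $r\le R$, then $K'$ is nondecreasing and at most $\log R$. Hence $\Delta(p)\to0$ as $p\to\infty$.

Under (2.5) we have $(0,2)\subset J$ and $N(p)\to N(0)\in(0,\infty)$ as $p\downarrow0$. Define a finite measure by $\mu(B)=E[r^{-2};-\log r\in B]$, so that $\mu((y,\infty))=o(1/y)$. In $N''(p)=Er^{p-2}\log^2r$, the event $r\ge1$ contributes $O(1)$ as $p\downarrow0$. Since $x^2e^{-px}\le\int_0^x2ye^{-py}dy$ for $x>0$,

$$N''(p)\le O(1)+\int_0^\infty2ye^{-py}\mu((y,\infty))\,dy=o(1/p).$$

Now $K''\le N''/N$ gives $\Delta(p)=\int_p^{2p}K''\to0$ as $p\downarrow0$.

For $m\ge3$ and a density bounded near the center, the left side of (2.5) is $O(t^{m-2})$. □

We turn to the exponential-power densities

$$f_q(r;\beta)=\text{const}\cdot\exp(-r^q/\beta^q),\qquad q\ge1. \tag{2.6}$$

**Theorem 2.2.** *Let $m\in\{1,2\}$, and let $X$ have density (2.6). Let $h\not\equiv0$ be a real trigonometric polynomial of period $1$ with $h(0)=0$. For all sufficiently small $|\varepsilon|$ there is a spherical vector $\tilde X$ such that*

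$$E|\tilde X|^s=E|X|^s\,\exp\big\{\varepsilon(s+2)\,h(\log_2(s+2))\big\},\qquad s>-m. \tag{2.7}$$

*It has a bounded continuous density. Its variance, its density at the center, and its values $V(p)$ for all $p\ge1$ are those of $X$. Different values of $\varepsilon$ give different laws.*

*Proof.* Put

$$g(p)=p\,h(\log_2p)=\sum_jb_jp^{1+i\tau_j},\qquad \tau_j=2\pi j/\log2,$$

where the sum is finite. This function satisfies (2.4). From $\int_0^\infty e^{-px}x^{-i\tau}dx=\Gamma(1-i\tau)p^{i\tau-1}$ we obtain

$$g''(p)=\int_0^\infty e^{-px}\kappa(x)\,dx,\qquad \kappa(x)=\sum_j\frac{b_j\,i\tau_j(1+i\tau_j)}{\Gamma(1-i\tau_j)}\,x^{-i\tau_j}. \tag{2.8}$$

The function $\kappa$ is real and bounded.

For $p>2-m$ we have $N(p)=\beta^{p-2}\Gamma((m+p-2)/q)/\Gamma(m/q)$. Hence

$$(\log N)''(p)=\sum_{j\ge0}\frac1{(m+p-2+jq)^2}=\int_0^\infty e^{-px}\,\frac{x\,e^{(2-m)x}}{1-e^{-qx}}\,dx .$$

Because $m\le2$, the last fraction is at least $1/q$. So Proposition 2 applies to $\log N+\varepsilon g$ whenever $|\varepsilon|\sup|\kappa|\le1/q$. Multiplying the resulting radius by an independent uniform direction gives $\tilde X$ satisfying (2.7).

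By (2.2) and (2.4), $X$ and $\tilde X$ have the same $V(p)$ for $p>1$, and also for $p=1$ if $m=2$. In particular their variances, which equal $V(2)$, agree.

Now consider the densities. The formula for $g$ extends to $\operatorname{Re}p\ge0$, where $|g(p)|\le C|p|$. Require also that $|\varepsilon|C<\pi/(2q)$. By Stirling's formula, $N(p)e^{\varepsilon g(p)}$ then decays exponentially as $|\operatorname{Im}p|\to\infty$, uniformly for $2-m\le\operatorname{Re}p\le3-m$. Mellin inversion shows that $\tilde X$ has a density $\tilde f$ and that, for $2-m<\sigma\le3-m$ and $t>0$,

$$\tilde f(t)-f_q(t;\beta)=\frac{t^{2-m}}{2\pi i\,m\omega_m}\int_{\sigma-i\infty}^{\sigma+i\infty}N(p)\big(e^{\varepsilon g(p)}-1\big)\,t^{-p}\,dp .$$

The only pole of $N$ in the closed strip is the simple pole at $2-m$. Near it $g(p)=O(|p-2+m|)$. This follows from $g(1)=0$ if $m=1$, and from $|g(p)|\le C|p|$ if $m=2$. So the integrand stays bounded, and we may let $\sigma\downarrow2-m$ by dominated convergence.

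The right side then becomes the Fourier transform of an integrable function, evaluated at $\log t$. It is bounded and continuous, and it tends to $0$ as $t\to0$ by the Riemann–Lebesgue lemma. Thus $\tilde f$ is bounded and continuous, with $\tilde f(0)=f_q(0;\beta)$. This also settles the case $m=p=1$. □

The log-periodic kernel in (2.8) is borrowed from Lévy's semistable laws of index one (*cf.* Sato [11, Ch. 3]), which also govern the St. Petersburg game (*cf.* Martin-Löf [9]). Log-periodic perturbations are likewise a classical source of nonuniqueness in the moment problem (*cf.* Heyde [3]).

**Corollary 2.1.** *Let $X$ be a scale mixture of densities (2.6) with a fixed $q$, and suppose that it has a bounded density and a finite variance. Its law is determined if and only if $m\ge3$. This applies, in particular, to the Gaussian, the Laplace and the scale-contaminated Gaussian.*

*Proof.* The variance curve is finite on $(1,2)$. For $m\ge3$ use Theorem 2.1. For $m\le2$ write $X=SX_0$, where $X_0$ has density (2.6) and $S>0$ is independent of it. Replacing $X_0$ by the vector of Theorem 2.2 multiplies $N$ by $e^{\varepsilon g}$. This changes the law and preserves (2.2). □

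In (2.5), $o$ cannot be replaced by $O$, in any dimension. Indeed, take $K(p)=p\log p-\log4$, for which $K''(p)=\int_0^\infty e^{-px}dx$. Proposition 2 applies to $K$ and, by (2.8), to $K+\varepsilon g$ for small $|\varepsilon|$. The resulting laws are distinct and isoefficient. For the first one $N''(p)=O(1/p)$ as $p\downarrow0$, whence

$$\mu([y,2y])\le e^2y^{-2}N''(1/y)=O(1/y).$$

Summing over dyadic intervals gives $\mu((y,\infty))=O(1/y)$.

If only unimodal densities compete, a single exception remains in the family (2.6).

**Corollary 2.2.** *A density (2.6) is isoefficient with another unimodal spherical density if and only if $m=q=1$.*

*Proof.* By (2.3), two unimodal laws are isoefficient exactly when their ratios $G(2p)/G(p)^2$ agree on an open subinterval of $(1,\infty)$, with the moments finite. So the proof of Theorem 2.1 applies with $Z$ in place of $r$. For density (2.6),

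$$E[Z^{-m};Z\le t]=\omega_m\big(f_q(0;\beta)-f_q(t;\beta)\big)=O(t^q).$$

If $m+q>2$, dyadic summation gives $E[Z^{-2};Z\le t]=O(t^{m+q-2})$, and $Z$ satisfies (2.5).

If $m=q=1$, then $G(p)=\beta^{p-2}\Gamma(p)$. Here $(\log G)''$ is the Laplace transform of $x/(1-e^{-x})\ge1$. Proposition 2 and (2.8) give, for small $|\varepsilon|$, a variable $\tilde Z$ with $E\tilde Z^{p-2}=G(p)e^{\varepsilon g(p)}$. Then $\tilde ZU$ is the required vector. □

We now identify the laws under which all exponents are equally good. Put

$$c_m=\prod_{k=1}^\infty(m-2+2^{k+1})^{-2^{-k}}. \tag{2.9}$$

**Theorem 2.3.** *For every $m\ge1$ and $R>0$ there is exactly one spherical law whose variance curve equals $c_mR^2$ on some open interval. It is the law of*

$$X^*=R\,U\exp\Big(-\sum_{k=1}^\infty\frac{2^k\gamma_k}{m-2+2^{k+1}}\Big), \tag{2.10}$$

*where $U$ is uniform in the unit ball, $\gamma_k$ is gamma distributed with shape $2^{-k}$ and scale $1$, and all these variables are independent. This law is unimodal, its support is the ball of radius $R$, and $V(p)=c_mR^2$ for all $p\ge1$. In the plane $c_2=1/8$, and the density is*

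$$f^*(r)=\frac{2}{\pi R^2}\log\frac Rr,\qquad 0<r\le R. \tag{2.11}$$

*Proof.* The series in (2.10) has nonnegative terms and a finite mean, so it converges almost surely. Write $X^*=ZU$ and

$$H(p)=\prod_{k=1}^\infty(m-2+2^kp)^{2^{-k}},\qquad p>1/2 .$$

The Laplace transform of the gamma distribution gives $G(p)=R^{p-2}H(2)/H(p)$. Shifting the index in the product gives $H(p)^2=(m-2+2p)H(2p)$. Hence (2.3) yields $V(p)=R^2/H(2)=c_mR^2$ for all $p\ge1$.

Since $G(p)^{1/p}\to R$, the essential supremum of $Z$ is $R$. Uniqueness follows from the bounded case of Theorem 2.1.

For $m=2$ all coefficients in (2.10) equal $1/2$, and $\sum_k\gamma_k$ is standard exponential. So $Z$ has density $2z/R^2$ on $(0,R)$, and (2.3) gives (2.11). □

## 3. Adaptive choice of the exponent

Suppose that the errors are known to lie in a ball and that the exponent may be fitted to their distribution. We determine what accuracy can then be guaranteed. Only central symmetry is assumed. As in the comparisons of [12], covariance matrices are ranked by their determinants, and we put

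$$v(p)=\big(\det\mathbf V(p)\big)^{1/m}.$$

**Theorem 3.1.** *Let $X$ be centrally symmetric, with $R=\operatorname{ess\,sup}|X|<\infty$. Then*

$$v(2)^{1/2}\,v(4)^{1/4}\,v(8)^{1/8}\cdots\le c_mR^2, \tag{3.1}$$

*with equality for every spherically symmetric $X$. Moreover, for every $\ell\ge1$,*

$$\min_{1\le k\le\ell}v(2^k)\le c_{m,\ell}R^2,\qquad c_{m,\ell}=\prod_{k=1}^\ell\Big(\frac{m}{(m-2+2^k)^2}\Big)^{2^{-k}/(1-2^{-\ell})}, \tag{3.2}$$

*and $c_{m,\ell}\to c_m$ as $\ell\to\infty$.*

*Proof.* For $p\ge2$ put $D(p)=(\det\mathbf A_p)^{1/m}/(m+p-2)$, so that $D(2)=1/m$. Note that $\operatorname{tr}\mathbf T_p=N(p)$. Minkowski's determinant inequality and the inequality of arithmetic and geometric means give

$$(\det\mathbf A_p)^{1/m}\ge N(p)+(p-2)(\det\mathbf T_p)^{1/m}\ge(m+p-2)(\det\mathbf T_p)^{1/m}.$$

Thus $(\det\mathbf T_p)^{1/m}\le D(p)$, with equality in the spherical case. Using this at $2p$ in (2.1), we get

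$$v(p)\le\frac{1}{(m+p-2)^2}\,\frac{D(2p)}{D(p)^2}, \tag{3.3}$$

again with equality in the spherical case. From $\mathbf A_p\ge N(p)\mathbf I$ and $\operatorname{tr}\mathbf A_p=(m+p-2)N(p)$ we also have

$$\frac{N(p)}{m+p-2}\le D(p)\le\frac{N(p)}m\le\frac{R^{p-2}}m. \tag{3.4}$$

Raise (3.3) at $p=2^k$ to the power $2^{-k}$ and multiply over $k\le\ell$. The product telescopes:

$$\prod_{k=1}^\ell v(2^k)^{2^{-k}}\le m\,D(2^{\ell+1})^{2^{-\ell}}\prod_{k=1}^\ell(m-2+2^k)^{-2^{1-k}}. \tag{3.5}$$

Since $N(p)^{1/p}\to R$, (3.4) shows that $D(2^{\ell+1})^{2^{-\ell}}\to R^2$. The factor with $k=1$ cancels $m$, so the right side of (3.5) tends to $c_mR^2$. The ratio of the left side to the right side is nonincreasing in $\ell$, and it equals $1$ in the spherical case. This proves (3.1).

By (3.4), $mD(2^{\ell+1})^{2^{-\ell}}\le(mR^2)^{1-2^{-\ell}}$. The exponents on the left of (3.5) sum to $1-2^{-\ell}$, and (3.2) follows. The same cancellation of $m$ gives $c_{m,\ell}\to c_m$. □

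For spherical laws, (3.1) is a conservation law. When the radius of the support is fixed, a gain at one dyadic exponent must be paid for at the others.

**Corollary 3.1.** *Over all centrally symmetric laws in the ball of radius $R$,*

$$\max_X\ \inf_p\ v(p)=c_mR^2,$$

*where the infimum is over the exponents for which (2.1) is defined. The maximum is attained at the law (2.10).*

*Proof.* The upper bound follows from (3.2), and Theorem 2.3 gives equality. □

No exponent $p>1$ fixed in advance guarantees less than $R^2/m$, which is the guarantee of the sample mean. For $p\le2$ this is seen from the uniform law on the sphere. For $p>2$, (2.2) becomes arbitrarily large when a small mass lies on the sphere and the rest lies close enough to the center.

Table 1 compares these constants with the reciprocal of the least Fisher information per coordinate in the unit ball. That reciprocal is $m/(4j^2)$, where $j$ is the first positive zero of the Bessel function $J_{m/2-1}$. It corresponds to the cosine-type density mentioned in [12, Section 4].

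**Table 1.** Guaranteed values of $v/R^2$

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Best fixed exponent, $1/m$ | 1 | 0.5000 | 0.3333 | 0.2500 | 0.2000 |
| Fitted exponent, $c_m$ | 0.1508 | 0.1250 | 0.1075 | 0.0946 | 0.0848 |
| Information bound, $m/(4j^2)$ | 0.1013 | 0.0865 | 0.0760 | 0.0681 | 0.0619 |

The following procedure, of the type proposed by Jaeckel [5], realizes the guarantee (3.2) for a fixed $\ell$.

(i) Form the residuals from the sample mean.

(ii) For $k=1,\dots,\ell$, compute $\widehat v_k$ by substituting their empirical moments into $v(2^k)$.

(iii) Let $\widehat k$ be the least $k$ with $\widehat v_k\le(1+n^{-1/4})\min_j\widehat v_j$.

(iv) Report the $L_p$-norm estimator with $p=2^{\widehat k}$.

**Proposition 3.** *Let $X$ be centrally symmetric, not concentrated on a hyperplane, and such that $|X|\le R$. Then this estimator is asymptotically normal, and the determinant of its asymptotic covariance matrix is at most $(c_{m,\ell}R^2)^m$.*

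*Proof.* For even $p$, the matrices $\mathbf A_p$ and $\mathbf T_{2p}$ are positive definite, and their entries are expectations of polynomials in $X$. Hence $\widehat v_k=v(2^k)+O_P(n^{-1/2})$, with $v(2^k)>0$. With probability tending to one, $\widehat k$ therefore equals the least minimizer of $v(2^k)$ over $k\le\ell$. Now apply (2.1) and (3.2). □

In the plane, one, two and five exponents give the constants $0.5$, $0.315$ and $0.156$, against the limit $0.125$.

Step (iii) compares all the candidates. The next result shows that a local search in $p$ can be misled even by unimodal errors.

**Proposition 4.** *Let $\varphi(p)$ be a real polynomial in $1/(p+m)$. For all sufficiently small $|\varepsilon|$ there are a constant $C>0$ and a unimodal spherical density with bounded support such that $V(p)=Ce^{\varepsilon\varphi(p)}$ for all $p\ge1$. In particular, every nonempty finite subset of $[1,\infty)$ is the exact set of optimal exponents of such a density.*

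*Proof.* Write $\varphi(p)=\varphi(\infty)+\int_0^\infty e^{-(p+m)x}Q(x)\,dx$ with a polynomial $Q$. For $p>1/2$ put $L(p)=-\log(m-2+2p)-\varepsilon\varphi(p)$. Then

$$L''(p)=\int_0^\infty e^{-px}\,x\big(e^{-(m-2)x/2}-\varepsilon xQ(x)e^{-mx}\big)\,dx,$$

and the bracket is nonnegative for small $|\varepsilon|$. Define

$$K(p)=\sum_{k=0}^\infty2^{-k-1}\big(L(2^kp)-L(2^{k+1})\big).$$

At infinity $L=O(\log p)$, $L'=O(p^{-1})$ and $L''=O(p^{-2})$. So the series converges and may be differentiated twice. Thus $K(2)=0$, and $K''$ is the Laplace transform of a nonnegative function.

Proposition 2 gives a variable $Z$ with $G=e^K$. Since $K'(p)\to0$ at infinity, $Z\le1$. Finally, $K(2p)-2K(p)+L(p)$ is constant, so (2.3) gives $V=Ce^{\varepsilon\varphi}$.

For a finite set $\{p_j\}$, take $\varepsilon>0$ and $\varphi(p)=\prod_j\big((p-p_j)/(p+m)\big)^2$. □

## 4. Concluding remarks

The role of dimension three has a simple source. The variance curve compares the moments of orders $s$ and $2s+2$, and the map $s\mapsto2s+2$ has the fixed point $s=-2$. A density that is continuous and positive at the center has a finite moment of this order exactly when $m\ge3$. In lower dimensions the logarithm of a Gaussian radius contains a stable component of index one. That component can be replaced by a semistable one without changing any $V(p)$.

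Equal variances do not make the estimators asymptotically equivalent. Under (2.11) we have $N(p)=4R^{p-2}/p^2$. The asymptotic correlation between corresponding coordinates of $\widehat\theta_p$ and $\widehat\theta_{p'}$ is therefore

$$\frac{N(p+p')}{\sqrt{N(2p)N(2p')}}=\frac{4pp'}{(p+p')^2}.$$

It depends only on $p/p'$, and it equals $8/9$ for the spatial median and the mean.

Some limits of the results should be noted. Theorem 2.1 uses analytic continuation, and we prove no stability under errors in the curve. Proposition 3 is an asymptotic statement for each fixed distribution, and its large exponents give no protection against gross errors. Finally, Proposition 1 gives the form of every law isoefficient with the Gaussian for $m\le2$, but we have not found exactly which functions $g$ occur.
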